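# Exact Wardrop Equilibration in Networks Outside a Sparse Set of Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a routing scheme whose routing probabilities approach the set of exact Wardrop equilibria with probability one, once a sparse set of times is removed. The network is a controlled Markov system with truncated delays, a compact state space, continuous dynamics, and a unique stationary law for each fixed routing. Its traffic satisfies uniform bounds on idleness and burstiness. No monotonicity, potential function, smoothness or mixing rate is assumed.

Given any $h$ with $h(t)/\log t\to\infty$, the scheme can be tuned, without knowledge of the network, so that the removed part of $[0,t]$ has length $o(h(t))$. At the same time, the number of changes of routing can be made to grow more slowly than any prescribed function tending to infinity. Nodes use only their own observed delays and their own packet counters. The result replaces the averaged equilibrium condition in the theorem of Borkar and Kumar by the Wardrop condition itself.

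We also show that no communication-free scheme can dispense with the removed times in all networks of this class.

**Keywords:** Communication networks, delay adaptive routing, Wardrop equilibrium, asynchronous algorithms, payoff-based learning.

## 1 Introduction

We study whether nodes that see only the delays of their own packets can learn a Wardrop equilibrium [16] when mean delays are arbitrary continuous functions of the routing probabilities. This generality matters in wireless networks, where interference couples the delays of different links and there need be no potential function.

Borkar and Kumar [4] proposed a distributed asynchronous scheme for this problem. Their main result, Theorem 7.1 of [4], is almost sure convergence to the set of *Cesaro-Wardrop* equilibria, in which the links in use have minimal delay after averaging over time. This allows the routing to stay far from every Wardrop equilibrium forever (see Section 2). A fixed amount of probing makes the equilibria approximate as well. They obtain convergence to a Wardrop equilibrium under strict monotonicity.

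We use a different scheme, and prove that the probabilities actually used approach the set of exact Wardrop equilibria outside a set of times of nearly logarithmic length. The model is a Markov model of the kind used in [4], with the traffic conditions imposed in a uniform form; see (B1)–(B4) in Section 3. The scheme has one design parameter, a function $g$ that may tend to infinity as slowly as one likes. Almost surely, up to time $t$ it makes $o(g(t))$ changes, and the exceptional times form $o(g(t))$ intervals of length $O(g(t)\log t)$. It keeps three features of the scheme in [4]:

**i)** Nodes exchange nothing beyond acknowledgments, and need not know the size of the network.

**ii)** Updates are driven by local packet counts. There is no common calendar, and a constant offset in the delay readings has no effect.

**iii)** Forwarding depends on the destination of a packet and not on its origin.

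Later work on learning in routing games gives convergence, often with rates, by exploiting a potential function [3], [5], [10], [12], [15] or variational stability [11]. Without such structure there are obstructions for deterministic continuous dynamics [8], [13], and for payoff-based learning of pure equilibria [2].

The closest results without such structure concern random search in finite games. The regret testing rule of Foster and Young [6] treats two players. Germano and Lugosi [7] obtain almost sure convergence to a Nash equilibrium in generic finite games, and to an approximate one in all finite games. They need no exceptional times, but their payoffs are multilinear, their samples are conditionally independent, and their players are synchronized. Talebi [14] asks whether some form of this convergence survives asynchrony. Yongacoglu, Arslan and Yüksel [18] remove synchronization for weakly acyclic games, with a guarantee that holds with high probability. We know of no earlier asynchronous, communication-free scheme that approaches exact equilibria for all continuous delay maps, even along a set of times of density one.

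Several of our ingredients come from this literature. Testing a batch and redrawing at random is from [6]. A dissatisfied state that persists appears in [19], inertia is used against asynchrony in [18], and aspiration levels that respond to experience are studied in [9]. The device of enlarging a set of dissatisfied players and then solving their subgame is from [17].

The new ingredient is the tolerance. A node reacts when its excess delay is larger than a random multiple of *the number of times it has already reacted, divided by $g$*. A node facing a difficult or noisy problem therefore becomes more tolerant by itself, and no cooling schedule has to be matched to the network. The proof has two steps. First, the random multiples ensure that nodes with large counts cannot keep provoking one another: a positive fraction of all reactions must come from nodes with small counts. Second, a counting argument deduces that all counts are $o(g)$. Hence the tolerances tend to zero, although reactions are very rare.

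Section 2 discusses the equilibrium notions, and Sections 3 and 4 give the model and the algorithm. Section 5 collects preliminaries. Section 6 treats delay estimation, and Section 7 proves the main theorem. Section 8 shows that exceptional times are unavoidable.

## 2 Wardrop equilibria

An *agent* is a pair consisting of a node and a destination for which that node forwards packets. There are $A<\infty$ agents. Agent $a$ has $d_a$ outgoing links and uses a vector $p^a$ in the probability simplex $\mathcal P^a\subset\mathbb R^{d_a}$. Write $e^a$ for the uniform vector, and give $\mathcal P=\prod_a\mathcal P^a$ the maximum norm.

Let $D^a_j(p)$ be the mean delay of a packet sent by $a$ on link $j$ when the routing is held at $p$. It is defined in Section 3 and is continuous in $p$. The *gap* of agent $a$ is

$$r_a(p)=\sum_j p^a_jD^a_j(p)-\min_jD^a_j(p).$$

It vanishes exactly when $a$ uses only links of minimal delay. Thus the set of Wardrop equilibria is

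$$W=\{p\in\mathcal P: r_a(p)=0\text{ for all }a\}.$$

For a set $R$ of agents, let $(y,p^{-R})$ denote $p$ with its components in $R$ replaced by $y$.

**Lemma 2.1.** *For each nonempty $R$ and each $p$, there is $y\in\prod_{a\in R}\mathcal P^a$ such that $r_a(y,p^{-R})=0$ for all $a\in R$.*

**Proof:** Assign to $y$ the set of $y'$ such that, for each $a\in R$, $y'^a$ is supported on the minimizers of $j\mapsto D^a_j(y,p^{-R})$. This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point. □

In particular $W$ is nonempty. By compactness, a sequence approaches $W$ if and only if all its gaps tend to zero.

In [4], a pair $(q,\nu)$, with $\nu$ a probability measure on $\mathcal P$, is a Cesaro-Wardrop equilibrium if $\nu$ is invariant under

$$\dot q^a_j=q^a_j\Big(\sum_i q^a_iD^a_i(q)-D^a_j(q)\Big) \tag{1}$$

and each $q^a$ is supported on the minimizers of $j\mapsto\int D^a_j\,d\nu$. The points of $W$ are exactly those $q$ for which $(q,\delta_q)$ is such a pair.

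To see the difference, take one agent with three links and $D_j(q)=1+q_{j+1}-q_{j-1}$, with indices modulo 3. The only Wardrop equilibrium is the uniform vector. Equation (1) becomes $(\log q_j)'=1-D_j(q)$ and conserves $q_1q_2q_3$. Every other interior trajectory therefore stays away from both the equilibrium and the boundary, and the time average of each $D_j$ along it tends to 1. The trajectory and its empirical measure converge to the Cesaro-Wardrop set, while the gap stays bounded away from zero.

## 3 The model of the system

A *control* is a piecewise constant, left-continuous process $p(t)\in\mathcal P$. It is chosen causally, possibly using random numbers independent of the network. Let $\mathcal F_t$ be the entire history through time $t$, including updates made at $t$. The network is nonanticipating: controls that agree up to some time produce the same network history up to that time. To *freeze* a control at a stopping time $\tau$ means to keep the value $p(\tau+)$ forever after.

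Agent $a$ routes packets at stopping times $\sigma^a_1<\sigma^a_2<\cdots$, which tend to infinity. Let $\mathcal G^a_m$ be the history just before it chooses the link $\zeta^a_m$ of packet $m$. Given $\mathcal G^a_m$, this link has law $p^a(\sigma^a_m)$. As in [4], there is a time-out $N>0$. By time $\sigma^a_m+N$ the agent knows the truncated delay $\Delta^a_m\in[0,N]$. All its readings may be shifted by an unknown constant.

We assume the following for every agent and every control.

**(B1)** There is a constant $w<\infty$ such that, for every finite stopping time $\tau$, the wait from $\tau$ to the first $\sigma^a_m>\tau$ has conditional mean at most $w$ given $\mathcal F_\tau$.

**(B2)** There are constants $\kappa_Q$, tending to zero as $Q\to\infty$, such that for all $m$,

$$P(\sigma^a_{m+Q}\le\sigma^a_m+N\mid\mathcal G^a_m,\zeta^a_m)\le\kappa_Q .$$

**(B3)** Packet $m$ finds the network in a $\mathcal G^a_m$-measurable state $Y^a_m$, which lies in a compact metric space $S$. If the control is frozen at $\tau$ with value $p$, then on $\{\sigma^a_m>\tau\}$,

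$$P(Y^a_{m+1}\in\cdot\mid\mathcal G^a_m)=P^a_p(Y^a_m,\cdot),\qquad E[\Delta^a_m\mid\mathcal G^a_m,\zeta^a_m]=\varphi^a_{\zeta^a_m}(Y^a_m,p).$$

Here the kernel $P^a_p(y,\cdot)$ is weakly continuous in $(y,p)$, and each $\varphi^a_j:S\times\mathcal P\to[0,N]$ is continuous.

**(B4)** Each $P^a_p$ has a unique invariant probability measure $\mu^a_p$.

The constants, kernels and functions do not depend on the control, and the agents do not know them. We set

$$D^a_j(p)=\int\varphi^a_j(y,p)\,\mu^a_p(dy).$$

Conditions (B1) and (B2) are uniform counterparts of (A2) and (A4) in [4], and are not formal consequences of them. Conditions (B3) and (B4) correspond to the properties of the sampled chain used in Lemmas 3.1 and 5.4 of [4]. As there, $S$ may be a compactification, so unstable routings are not excluded.

## 4 The distributed asynchronous algorithm

Fix a nondecreasing function $g:[1,\infty)\to[1,\infty)$ with

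$$g(t)\to\infty,\qquad g(t^2)\le2g(t). \tag{2}$$

Iterating the inequality gives $g(t)=O(\log t)$. Such a function can grow arbitrarily slowly. Indeed, given $f(t)\to\infty$, take $1=b_1<b_2<\cdots$ with $b_{i+1}\ge b_i^2$ and $f\ge i$ on $[b_i,\infty)$ for $i\ge2$. Setting $g=i$ on $[b_i,b_{i+1})$ gives (2), and $g\le f$ eventually.

Put

$$L_n=\lceil g(n)\log(n+1)\rceil,\qquad \pi_n=g(n)^{-1/3},\qquad \ell(t)=g(t)\log t .$$

We first describe the delay estimation scheme. Agent $a$ holds *reviews* at times $T^a_1<T^a_2<\cdots$, and we set $T^a_0=0$. Its $n$-th *batch* consists of the first $L_n$ packets it routes strictly after $T^a_{n-1}$. Review $n$ takes place $N$ time units after the last of these is routed. We call $[T^a_{n-1},T^a_n]$ the $n$-th *period* of $a$.

At the review, let $X_j$ be the average delay of the packets of the batch that used link $j$. The agent computes

$$\hat r=\sum_jp^a_jX_j-\min_jX_j ,$$

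setting $\hat r=0$ if some link was unused. Thus $\hat r\ge0$, and a constant offset in the readings cancels.

For flow adaptation, the agent stores $p^a$, a multiplier $U^a\in[-1,1]$ and a count $C^a$. Initially $p^a=e^a$ and $U^a=C^a=1$. Review $n$ proceeds as follows.

**Step 1:** Compute the *scale*

$$\lambda=\min\{1,\;C^a/g(n)\}. \tag{3}$$

If $\hat r\le U^a\lambda$, the review is *passive* and nothing changes.

**Step 2:** Otherwise the review is *active*. Increase $C^a$ by one, and redraw $U^a$ uniformly from $[-1,1]$. With probability $1/2$ keep $p^a$. With probability $1/2$ set

$$p^a=(1-\pi_n)V+\pi_ne^a,\qquad V\text{ uniform on }\mathcal P^a. \tag{4}$$

All draws are independent of each other and of the past.

A negative multiplier forces the agent's next review to be active. Since $\pi_n$ is nonincreasing, every link has probability at least $\pi_n/d_a$ during batch $n$.

For the analysis, list the reviews of all agents in order of time, breaking ties by a fixed order of the agents. A review is *clean* if no review lying strictly between it and the same agent's preceding review changes $p$. An agent does not know whether its review is clean.

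## 5 Convergence analysis: Preliminaries

### 5.1 Sums of delayed observations

Acknowledgments may arrive late and out of order. The following bound allows for this.

**Lemma 5.1.** *Let $(\mathcal H_m)$ be a filtration, and let $\xi_m\in[0,1]$ be $\mathcal H_{m+Q}$-measurable. For $L\ge Q\ge1$ and $x>0$,*

$$P\Big(\Big|\sum_{m=1}^L\big(\xi_m-E[\xi_m\mid\mathcal H_m]\big)\Big|\ge xL\Big)\le2Q\exp\Big(-\frac{x^2L}{4Q}\Big).$$

**Proof:** Azuma's inequality [1] says that a sum of $k$ martingale differences bounded by 1 has absolute value at least $z$ with probability at most $2e^{-z^2/(2k)}$. Each residue class of $m$ modulo $Q$ gives such a sum, with $k\le2L/Q$. Take $z=xL/Q$ and add the $Q$ bounds. □

Below we number the packets starting from the first one in a batch. Its original index is a stopping time of $(\mathcal G^a_m)$, so (B2) and (B3) remain valid after this renumbering.

### 5.2 Interleaving of the reviews

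**Lemma 5.2.** *There are constants $0<c_1\le c_2$ and an integer $K$ such that, almost surely:*

*(a) For all large $t$, every period $[T^a_{n-1},T^a_n]$ containing $t$ satisfies*

$$g(t)/2\le g(n)\le g(t),\qquad c_1\ell(t)\le T^a_n-T^a_{n-1}\le c_2\ell(t).$$

*(b) From some point in the list on, any $K$ consecutive reviews include a review of every agent.*

**Proof:** Consider $4L_n$ consecutive slots of length $2w$ starting at $T^a_{n-1}$. By (B1) and Markov's inequality, each contains a packet of $a$ with conditional probability at least $1/2$. By Lemma 5.1 with lag 1, at least $L_n$ slots contain one, except with probability at most $2e^{-L_n/16}$. In that case the period has length at most $8wL_n+N$.

Next fix $Q$ with $\kappa_Q\le1/2$, and let $B_n=\lfloor(L_n-1)/Q\rfloor$. For $0\le i<B_n$, the time between packets $1+iQ$ and $1+(i+1)Q$ of the batch exceeds $N$ with conditional probability at least $1/2$. So the period has length at least $NB_n/4$, except with probability at most $2e^{-B_n/64}$.

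Both error probabilities are summable, because $L_n/\log n\to\infty$. By the Borel-Cantelli lemma, the length of period $n$ eventually lies between two fixed positive multiples of $L_n$. Hence $T^a_{n-1}/n\to\infty$ and $T^a_n=O(n\log^2n)$. For large $t$ in period $n$ we therefore have $\sqrt t\le n\le t$. By (2), $g(t)/2\le g(n)\le g(t)$, and so $\ell(t)/4\le L_n\le2\ell(t)$. This proves (a).

A period starting at a large time $t$ has length at most $c_2\ell(t)$. Within it, the reviews of any one agent are at least $c_1\ell(t)$ apart. It therefore contains at most $A(1+c_2/c_1)$ reviews, and any larger $K$ gives (b). □

### 5.3 Uniform averaging

**Lemma 5.3.** *Each $D^a_j$ is continuous, and*

$$\lim_{Q\to\infty}\ \sup_{y,p}\Big|\frac1Q\sum_{i=0}^{Q-1}\big((P^a_p)^i\varphi^a_j(\cdot,p)\big)(y)-D^a_j(p)\Big|=0 .$$

**Proof:** This is the Krylov-Bogolyubov argument with a parameter. Omit $a$. Suppose $p_k\to p$, and let $\nu_k$ be probability measures with $\nu_k(P_{p_k}f)-\nu_k(f)\to0$ for all $f\in C(S)$. By (B3) and compactness, $P_{p_k}f\to P_pf$ uniformly. Thus every weak limit point of $\nu_k$ is invariant for $P_p$. By (B4), $\nu_k\to\mu_p$, and so $\nu_k(\varphi_j(\cdot,p_k))\to D_j(p)$.

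Taking $\nu_k=\mu_{p_k}$ proves continuity. If the uniform limit failed, it would fail along a sequence $(Q_k,y_k,p_k)$ with $Q_k\to\infty$ and $p_k\to p$. Taking $\nu_k=Q_k^{-1}\sum_{i<Q_k}P_{p_k}^i(y_k,\cdot)$ gives a contradiction. □

## 6 The analysis of delay estimation

Lemma 5.3 supplies no rate, and some link probabilities may tend to zero. We therefore need errors that are small *relative* to the probability of the link.

**Theorem 6.1.** *Under (B1)–(B4), almost surely $\hat r-r_a(p)\to0$ along the clean reviews. Here $a$ is the reviewing agent and $p$ is the routing just before the review.*

**Proof:** Divide delays by $N$, so that $\Delta$, $\varphi$ and $D$ take values in $[0,1]$. Fix $a$, $j$ and $\eta\in(0,1/2)$. Choose $Q$ so that $\kappa_Q$ and the supremum in Lemma 5.3 are both at most $\eta$.

For a given $n$, freeze the control at $T^a_{n-1}$, with value $p$. Write $L=L_n$, $D=D^a_j(p)$ and $s=p^a_j\ge\pi_n/d_a$. Numbering packets from the start of the batch, put

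$$I_m=\mathbf 1\{\zeta_m=j\},\qquad H_m=\mathbf 1\{\sigma_{m+Q}>\sigma_m+N\},\qquad \phi_m=\varphi_j(Y_m,p).$$

By (B2), (B3) and the choice of $Q$,

$$\begin{aligned}
&E[I_m\mid\mathcal G_m]=s, && E[I_m(1-H_m)\mid\mathcal G_m]\le\eta s,\\
&\big|E[I_mH_m\Delta_m\mid\mathcal G_m]-s\phi_m\big|\le\eta s,\quad && \Big|E\Big[\frac1Q\sum_{i=0}^{Q-1}\phi_{m+i}\,\Big|\,\mathcal G_m\Big]-D\Big|\le\eta .
\end{aligned}$$

The four variables inside these expectations are $\mathcal G_{m+Q}$-measurable. For the third, note that when $H_m=1$ the delay $\Delta_m$ is known before $\sigma_{m+Q}$.

Apply Lemma 5.1 to each of them, with $x=\eta\pi_n/d_a\le\eta s$. For large $n$, outside an event of probability at most

$$8Q\exp\Big(-\frac{\eta^2\pi_n^2L_n}{4Qd_a^2}\Big), \tag{5}$$

the sums over the batch satisfy

$$\Big|\sum I_m-sL\Big|\le\eta sL,\qquad\Big|\sum I_m\Delta_m-s\sum\phi_m\Big|\le4\eta sL,$$

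$$\Big|\sum\phi_m-LD\Big|\le2\eta L+Q\le3\eta L .$$

The term $Q$ accounts for shifting the index of $\phi_m$. It follows that $|\sum I_m(\Delta_m-D)|\le8\eta sL$ and $\sum I_m\ge sL/2$. So link $j$ is used, and $|X_j-D|\le16\eta$.

If the actual review $n$ is clean, the actual and frozen controls agree up to $T^a_n$, and so they give the same batch and estimate. Thus (5) also bounds the probability that review $n$ is clean and this conclusion fails. Since $\pi_n^2L_n\ge g(n)^{1/3}\log n$, the bounds (5) are summable. Apply the Borel-Cantelli lemma for all $a$, $j$ and rational $\eta$. □

## 7 The analysis of flow adaptation

Let $M(t)$ be the number of active reviews, by all agents, up to time $t$. It bounds the number of changes of routing. We state the main result and then prove it through two lemmas.

**Theorem 7.1.** *Assume (B1)–(B4), and let all agents run the scheme of Section 4 with the same $g$ satisfying (2). Then, almost surely:*

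*(i) $M(t)=o(g(t))$.*

*(ii) There is a set $\mathcal E\subset[0,\infty)$ such that*

$$\lim_{t\to\infty,\ t\notin\mathcal E}\operatorname{dist}(p(t),W)=0,$$

*and $\mathcal E\cap[0,t]$ is a union of $o(g(t))$ intervals, each of length $O(g(t)\log t)$.*

Number the active reviews $1,2,\dots$ in the order of the list. Call an active review *$\gamma$-cheap* if its scale $\lambda$ is less than $\gamma$. The first lemma uses nothing about the scales except that they lie in $(0,1]$ and are determined by the past.

**Lemma 7.1.** *For each $\gamma\in(0,1]$ there is a constant $c(\gamma)\in(0,1)$ with the following property. Almost surely, if there are infinitely many active reviews, then for each $\alpha\in(0,1)$ and all large $k$, at least $c(\gamma)\alpha k$ of those numbered in $((1-\alpha)k,k]$ are $\gamma$-cheap.*

**Proof:** Divide the active reviews into consecutive *blocks* of

$$J=A^2(3K+2)+1 .$$

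We shall prescribe outcomes for the random draws in a block. The prescriptions will be met with probability bounded away from zero, and a late block in which they are met will have to contain a $\gamma$-cheap review. They are only a device of the proof, and may use information that no agent has.

*Constants and targets.* Put $u_i=(\gamma/6)^{A+1-i}$ for $1\le i\le A+1$, so that

$$3u_i=\gamma u_{i+1}/2,\qquad u_{A+1}=1. \tag{6}$$

Choose $\rho>0$ such that $\|p-p'\|\le2\rho$ implies $|r_a(p)-r_a(p')|\le u_1/2$ for all $a$. Take a finite $\rho$-net $\Omega^a$ in each $\mathcal P^a$. By Lemma 2.1, for each nonempty $R$ and each $p$, some $y\in\prod_{a\in R}\Omega^a$ satisfies

$$r_a(y,p^{-R})\le u_1/2\quad\text{for all }a\in R. \tag{7}$$

Let $y(R,p)$ be the first such point in a fixed order. It is measurable in $p$.

*Subdivision of a block.* Follow the list of all reviews, from the first active review of the block to its last. Let $F$ be the set of agents that have been active so far in the block. *Stage $i$* starts at the review at which $|F|$ becomes $i$, and lasts until the next stage starts or the block ends. Let $R\subset F$ be the set of agents that have been active so far in the current stage.

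A stage consists of *rounds*, possibly followed by a *rest*. Its first review opens a round. Until the rest begins, each review that enlarges $R$ opens a new round. If the $3K$ reviews following an opening, active or passive, start no new round or stage, the round ends and the remainder of the stage is the rest.

*Prescriptions.* At an active review of agent $a$ in stage $i$, we require the following.

- If the review opens a round, $a$ keeps $p^a$ and draws $U^a<0$. The target of the round is set to $y=y(R,p)$.
- At any other active review in a round, necessarily with $a\in R$, the agent draws $U^a<0$. If this is its first review after the opening, it applies (4) with $\|V-y^a\|\le\rho$. Otherwise it keeps $p^a$.
- During the rest, $a$ keeps $p^a$ and draws $U^a\in[u_{i+1}/2,u_{i+1}]$.

Each prescription is determined before the draw. It has conditional probability at least a constant $\theta>0$, because there are only finitely many possible prescriptions and each has positive probability. Call a block *compliant* if all its prescriptions are met, counting reviews that never occur as meeting them. Given the history through the preceding block, a block is compliant with probability at least $\theta^J$.

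*A late compliant block contains a cheap review.* Take a block so late that, from its start on, Lemma 5.2(b) applies, clean reviews have error at most $u_1$, and $\pi_n\le\rho$ at every review. Suppose it is compliant and contains no $\gamma$-cheap review.

Consider a stage $i$ that reaches its rest, and number the reviews after its last opening $1,2,\dots$. Throughout this last round, the members of $R$ have negative multipliers, so all their reviews are active. No other agent is active in the round. Hence every member of $R$ moves during reviews $1,\dots,K$. After that the routing has a constant value $\bar p$ until the stage ends. By (4), $\bar p$ is within $2\rho$ of the point in (7). Therefore

$$r_a(\bar p)\le u_1\quad\text{for }a\in R,$$

where $R$ is taken as it stands in this last round.

Every agent has a review among $K+1,\dots,2K$. Consequently all reviews of the stage after number $2K$ are clean. An agent $b\in F\setminus R$ has a passive review among $2K+1,\dots,3K$. Its multiplier was drawn in an earlier stage of this block, so it is at most $u_i$. At that review $\hat r\le u_i$, and thus $r_b(\bar p)\le u_i+u_1$. We conclude that

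$$r_b(\bar p)\le2u_i\quad\text{for all }b\in F .$$

During the rest, every member of $F$ therefore finds $\hat r\le3u_i$. Suppose one of them were active twice in the rest. On the second occasion its multiplier would be at least $u_{i+1}/2$ and its scale at least $\gamma$. By (6), being active would require $\hat r>3u_i$, which is impossible. So the rest contains at most $A$ active reviews.

There are at most $A$ stages. Each has at most $A$ rounds, and each round has at most $3K+1$ reviews. The block thus has at most $A^2(3K+2)<J$ active reviews, a contradiction.

*Conclusion.* Let $O_b$ be the indicator that block $b$ is compliant. By the strong law for bounded martingale differences, $\sum_{b\le B}O_b$ differs from the sum of the corresponding conditional means by $o(B)$, almost surely. There are $\alpha k/J+O(1)$ blocks inside $((1-\alpha)k,k]$, so at least $\theta^J\alpha k/J-o(k)$ of them are compliant. Take $c(\gamma)=\theta^J/(2J)$. □

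The constant $c(\gamma)$ may decrease very quickly as $\gamma\to0$. The next argument needs only that it is positive, because it uses Lemma 7.1 at most $A+1$ times in succession.

**Lemma 7.2.** *Almost surely, $M(t)/g(t)\to0$.*

**Proof:** This is clear if there are finitely many active reviews. Otherwise let $s_k$ be the time of the $k$-th. Since $g$ is nondecreasing, it suffices to show that $k/g(s_k)\to0$.

Fix a rational $\delta\in(0,1]$, and define deterministic numbers

$$\alpha_0=\frac12,\qquad\alpha_{i+1}=\frac{c(\alpha_i\delta)\,\alpha_i}{3A}\quad(0\le i\le A).$$

Work on the probability one event on which Lemma 5.2 holds and Lemma 7.1 holds for all the values $\gamma=\alpha_i\delta$. Suppose that $k\ge\delta g(s_k)$ for some sufficiently large $k$. We show by induction, for $0\le i\le A+1$, that:

> There are $i$ distinct agents, each having at least $\alpha_ik$ active reviews with numbers at most $(1-\alpha_i)k$.

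For $i=0$ there is nothing to prove. Assume the assertion for some $i\le A$, and consider the active reviews numbered in $((1-\alpha_i)k,k]$. By Lemma 5.2(a), each of them has $g(n)\le g(s_k)\le k/\delta$. If it belongs to one of the $i$ agents, its count is at least $\alpha_ik$, so by (3) its scale is at least $\alpha_i\delta$.

By Lemma 7.1, however, at least $3A\alpha_{i+1}k$ of these reviews have scale less than $\alpha_i\delta$. Some further agent therefore accounts for at least $3\alpha_{i+1}k$ of them. At most $\alpha_{i+1}k+1$ of those are numbered above $(1-\alpha_{i+1})k$, which leaves at least $\alpha_{i+1}k$ when $k$ is large. The previous $i$ agents still qualify, since $\alpha_{i+1}\le\alpha_i$. This completes the induction.

The assertion for $i=A+1$ is impossible. Hence $k<\delta g(s_k)$ for all large $k$, for every rational $\delta\in(0,1]$. □

**Proof of Theorem 7.1:** Part (i) is Lemma 7.2. Together with Lemma 5.2(a), it shows that the scale at a review held at time $t$ satisfies

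$$\lambda\le\frac{2(1+M(t))}{g(t)}\longrightarrow0. \tag{8}$$

Now number all reviews, active or passive, and let $t_m$ be the time of review $m$. Let $p_m$ be the routing it leaves, so that $p(t)=p_m$ on $(t_m,t_{m+1}]$. Call $m$ *calm* if reviews $m+1,\dots,m+2K$ are all passive.

If $m$ is large and calm, every agent has a review among the first $K$ of these and another among the last $K$. The latter is clean and passive, with routing $p_m$, so its estimate satisfies $\hat r\le\lambda$. By (8) and Theorem 6.1, $\max_a r_a(p_m)\to0$ along the calm indices.

Let $\mathcal E$ be the union of the intervals $(t_m,t_{m+1}]$ over the indices $m$ that are not calm. Then $p(t)$ approaches $W$ off $\mathcal E$. If $m$ is not calm and $t_m\le t$, then either an active review among $m+1,\dots,m+2K$ occurs by time $t$, or $m$ is among the last $2K$ reviews by time $t$. There are at most $2K(M(t)+1)=o(g(t))$ such indices. Each of their intervals lies within a period, and so has length $O(\ell(t))$ by Lemma 5.2(a). □

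**Corollary 7.1.** *Let $h(t)/\log t\to\infty$ and $f(t)\to\infty$. There is a choice of $g$, depending only on $h$ and $f$, for which the following holds almost surely in every network satisfying (B1)–(B4). The routing changes $o(f(t))$ times up to time $t$, and it approaches $W$ outside a set whose intersection with $[0,t]$ has length $o(h(t))$. In particular, every limit point of the empirical measures $t^{-1}\int_0^t\delta_{p(s)}\,ds$ is supported on $W$.*

**Proof:** Choose $g$ satisfying (2) with $g\le\min\{f,(h/\log t)^{1/2}\}$ eventually. The exceptional length is $o(g(t)^2\log t)$, which is both $o(h(t))$ and $o(t)$. □

If an approximate equilibrium is enough, the same analysis gives a routing that eventually stops changing.

**Corollary 7.2.** *Assume (B1)–(B4), and replace (3) by a constant scale $\lambda=\eta\in(0,1]$. Almost surely, $p(t)$ is eventually constant, and its final value satisfies $r_a(p)\le\eta$ for all $a$.*

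**Proof:** Sections 5 and 6 and Lemma 7.1 are unaffected. No review is $\eta$-cheap, so there are finitely many active reviews. All late reviews are then clean and have $\hat r\le\eta$. Apply Theorem 6.1. □

**Remark:** Condition (B1) fails if some agent receives no traffic under certain boundary routings. One can then retain the fixed probing of [4], drawing links from $(1-\epsilon)p^a+\epsilon e^a$. If the probed network satisfies (B1)–(B4), the proofs are unchanged, with $s$ in Theorem 6.1 taken to be the actual probability of link $j$. The set $W$ is then the Wardrop set of the probed delay map, which is the map used in Theorem 7.1 of [4].

## 8 Necessity of exceptional times

In Theorem 7.1 the number of exceptional intervals may grow as slowly as desired. We now show that it cannot always be kept finite.

Call a scheme *communication-free* if $p^a(t)$ is a measurable function of $t$, a random seed, and the times, links and delays of the earlier packets of $a$. The agents may share both the clock and the seed.

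**Theorem 8.1.** *For every communication-free scheme there is a network satisfying (B1)–(B4), with three agents and two links per agent, in which with positive probability $p(t)$ fails to approach $W$ along the packet times.*

**Proof:** Each agent routes one packet at each integer time $t\ge1$, and $N=4$. Let $x,y,z$ be the probabilities that agents 1, 2, 3 give to their second link. For agent $a$, the second link has delay 2 and the first has delay $2+f_a$, where $|f_a|\le1$. An agent that gives probability $v$ to its second link and faces a delay difference $f$ has gap $(1-v)f^++vf^-$.

A *script* is a sequence $(\beta_t,x^*_t,y^*_t)\in[0,1]^3$ that is eventually constant or has $\beta_t\to0$. At time $t$ set

$$f_1=\beta_t(x^*_t-x),\qquad f_2=\beta_t(y^*_t-y).$$

Choose a continuous map $(\psi_1,\psi_2):[0,1]\to[-1,1]^2$ equal to $(1,-1)$ on $[0,\frac14]$, to $(-1,-1)$ at $\frac12$, and to $(1,1)$ on $[\frac34,1]$. Define $f_3(x,y,z)$ by linear interpolation in $z$ of the values

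$$2x-1,\quad2x-1,\quad\psi_1(y),\quad\psi_2(y)\qquad\text{at}\qquad z=0,\ \tfrac13,\ \tfrac23,\ 1 .$$

Every script gives a network satisfying (B1)–(B4). Take the state at time $t$ to be $1/t$, in $S=\{0,1,\frac12,\frac13,\dots\}$. The transition $s\mapsto s/(1+s)$ is continuous, and its only invariant law is $\delta_0$. The delays converge uniformly as $t\to\infty$, so they extend continuously to the state 0. The gap $r_3$ is the same function for all scripts.

We use three properties of $f_3$.

1. For $z\le\frac13$, it does not depend on $y$.
2. $f_3(0,\frac12,z)=-1$ for all $z$.
3. Let $y_0\le\frac14$ and $y_1\ge\frac34$. Then $f_3(x,y_0,z)=f_3(x,y_1,z)$ for $z\le\frac23$. If $z>\frac23$ or $x\ge\frac34$, at least one of $r_3(x,y_0,z)$ and $r_3(x,y_1,z)$ is at least $\frac1{12}$.

Only the last assertion needs checking. For $\frac23<z\le\frac{11}{12}$, the gap at $y_1$ is $1-z$. For $z>\frac{11}{12}$, we have $f_3(x,y_0,z)=5-6z<-\frac12$. For $z\le\frac23$ and $x\ge\frac34$, we have $f_3\ge\frac12$. Each case gives the bound.

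Suppose that, under every script, the routing $(x_t,y_t,z_t)$ at integer times approaches $W$ almost surely. We claim that any script specified up to a time $t_0$ can be extended to some time $t_3$, using any given constant $\beta\in(0,1]$, so that

$$P\big(r_3(p(t))\ge\tfrac1{12}\text{ for some integer }t\in(t_0,t_3]\big)\ge\tfrac13 . \tag{9}$$

Couple all scripts by using the same seed and the same uniform variables for the choices of links. The trajectory of agent 1 is then unaffected by $y^*$, and that of agent 2 is unaffected by $x^*$.

First continue forever with $(x^*,y^*)=(0,\frac12)$, and call this script $\Sigma$. By property 2, its only equilibrium is $(0,\frac12,0)$. Choose $t_1>t_0$ such that, with probability at least $0.9$, $z_t\le\frac13$ for all $t\ge t_1$.

For $v=0,1$, let $\Sigma_v$ agree with $\Sigma$ through $t_1$ and have targets $(0,v)$ afterwards. On the event just described, property 1 and induction on $t$ show that agent 3 has the same actions and observations under $\Sigma$, $\Sigma_0$ and $\Sigma_1$. Under $\Sigma_v$ we have $y_t\to v$. Choose $t_2>t_1$ such that, with probability at least $0.9$, $|y_t-v|\le\frac14$ under $\Sigma_v$ for both $v$ and all $t\ge t_2$.

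Finally, let $\Sigma'_v$ agree with $\Sigma_v$ through $t_2$ and have targets $(1,v)$ afterwards. Agent 2 behaves as under $\Sigma_v$. Agent 1 has the same trajectory under $\Sigma'_0$ and $\Sigma'_1$, and $x_t\to1$. Choose $t_3>t_2$ with $P(x_{t_3}\ge\frac34)\ge0.9$.

All three events hold with probability at least $0.7$. When they do, let $\tau$ be the first time after $t_2$ at which $z>\frac23$ under $\Sigma'_0$, or $t_3$ if that is earlier. By the first part of property 3, agent 3 has the same observations under $\Sigma'_0$ and $\Sigma'_1$ before $\tau$. It therefore uses the same $z_\tau$ under both. By the second part, its gap at $\tau$ is at least $\frac1{12}$ under one of them. So one of the two scripts satisfies (9), which proves the claim.

Apply the claim successively with $\beta=1,\frac12,\frac13,\dots$. The result is a script with $\beta_t\to0$ under which (9) holds on infinitely many disjoint intervals. By Fatou's lemma, with probability at least $\frac13$ we have $r_3(p(t))\ge\frac1{12}$ at infinitely many integer times. This contradicts the assumed convergence. □

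The construction uses delays that depend directly on the routing probabilities, and transients that may decay very slowly. Both are permitted by (B3) and (B4). It does not rule out full convergence in smaller classes of networks.

## 9 Concluding remarks

Under (B1)–(B4), nodes that observe only their own delays can approach exact Wardrop equilibria without monotonicity or synchronization, outside a set of times of nearly logarithmic length. One may have exact equilibria with rare exceptional intervals (Theorem 7.1), or an approximate equilibrium from some time on (Corollary 7.2). No communication-free scheme gives exact equilibria without exceptional times throughout the class (Theorem 8.1).

These statements are asymptotic. We give no rate at which the gaps decrease, and random search can take a very long time in a large network. When a potential or monotonicity is available, the schemes cited in Section 1 are the practical choice. It remains open whether the factor $\log t$ in the exceptional length, which comes from the size of the batches, can be removed.
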